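\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\problem}{\textsc{OnlineKTypeFD}}
\newcommand{\pmin}{p_{\min}}

\title{Online Fair Division with Frequent Types:\\
A Short Proof of the Almost-$\frac12$ MMS Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible items to $n$ agents who arrive one at a time, each holding one of $k$ known additive valuations. Kulkarni, Mehta and Shahkar proved that if the types are drawn independently from a distribution in which no type is too rare, then with high probability every agent can be given almost half of her maximin share (MMS). We give a short, self-contained proof of this result. It uses one deterministic polynomial-time algorithm, which neither knows nor estimates the distribution. For every $\eta\in\{\frac12,\frac13,\dots\}$, the algorithm gives all agents $\frac{1}{2(1+\eta)}$ of their MMS in the following settings.
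\begin{itemize}
\item \textbf{Adversarial arrivals with frequent types:} on every sequence in which each type occurs at least $5k^3/\eta^2$ times, in any order.
\item \textbf{Stochastic arrivals:} with probability at least $1-e^{-n\pmin/4}$, provided that the smallest type probability satisfies $n\pmin\ge 20k^3/\eta^2$.
\end{itemize}
The second statement follows from the first by a single binomial tail bound. It implies the original guarantees for both known and unknown distributions, under a weaker hypothesis and with a smaller bound on the failure probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

A relief center with a fixed inventory has to answer each request before it sees the next one, and the last person in line should be treated as fairly as the first. For indivisible items, a standard benchmark is the \emph{maximin share} (MMS) \cite{Bud11}: the value an agent can secure by splitting the items into $n$ bundles and taking the worst one.

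Kulkarni, Mehta and Shahkar \cite{KMS25} formalized this setting as the \problem{} problem, in which each arriving agent has one of $k$ additive valuations known in advance. Under unrestricted adversarial arrivals, they showed that only an $O(1/\sqrt{k})$ fraction of the MMS can be guaranteed. Their main result is that random arrivals remove the dependence on $k$. If types are drawn independently and none is too rare, then with high probability \emph{all} agents can be given almost half of their MMS, whether the distribution is known \cite[Theorem 3.4]{KMS25} or unknown \cite[Theorem 3.5]{KMS25}.

Their proof takes about twenty pages and rests on predicting how many agents of each type will come. It reserves slightly more than the predicted number of bundles for each type, which calls for a carefully chosen order in which the types pick their valuable items. For an unknown distribution it adds a learning stage, a random split of the items, and a separate algorithm to serve the agents who arrive during learning. The next example suggests that much less information may be enough.

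\begin{example}\label{ex:surplus}
There are two types, and all values are $0$ or $1$. Both types like the same $n-1$ common items, and each also likes one private item. Each type has MMS $1$ and total value exactly $n$, so there appears to be nothing to spare. Now set aside each private item for the first agent of its type. This provides for two agents, yet each type loses only one unit of value. If both types are sure to appear, \emph{no matter when}, the other $n-2$ agents face a pool worth $n-1$. We have gained a surplus of one before anyone has arrived. \qed
\end{example}

\begin{tcolorbox}
\centering
Q. Is it enough to know that every type will appear sufficiently often, with no information about the proportions or the order?
\end{tcolorbox}

\paragraph{Our Contributions.}
We show that it is. A deterministic algorithm achieves the ratio $\frac1{2(1+\eta)}$ whenever each type occurs at least $5k^3/\eta^2$ times, where $1/\eta\ge2$ is any integer (Theorem~\ref{thm:frequent}). This threshold does not depend on $n$. Under the hypotheses of \cite{KMS25}, a random sequence meets it with overwhelming probability, so both of their stochastic guarantees follow in full (Theorem~\ref{thm:stochastic} and Corollary~\ref{cor:kms}). We obtain these guarantees with a different algorithm; we do not reanalyze theirs. The proof uses only bag-filling, a vertex of a polytope, and an averaging inequality.

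Several ingredients are borrowed. From \cite{KMS25} we take the idea of keeping a stock of bundles for each type, the observation that a ratio just below $\frac12$ leaves room for extra bundles, and the treatment of instances in which nearly $n$ items are valuable to every type (their Section~5.2). Bag-filling is standard; see, e.g., \cite{GMT19}. Lemma~\ref{lem:cut} is a standard rounding argument in the style of Beck and Fiala \cite{BF81}, and is essentially consensus splitting of items \cite{GHIMS20}. We normalize by the truncated proportional share of Babaioff, Ezra and Feige \cite{BEF21}, as Zhou \cite{Zho26} does in this model. We prove everything that we use. The new step is to create a surplus from a small initial reserve, and then to show that this surplus withstands any arrival order.

\paragraph{Other Related Work.}
We are not aware of another proof of the stochastic theorems of \cite{KMS25}. The closest later work concerns worst-case sequences.

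\medskip
\noindent\textit{Known types.}
For unrestricted adversarial arrivals, \cite{KMS25} also give a $\frac1k$ guarantee, and Zhou \cite{Zho26} shows that the optimal deterministic ratio is asymptotic to $1/\sqrt{k}$. We neither use nor reprove these adversarial bounds. They show that a ratio independent of $k$ requires some assumption on the sequence, such as the one in Theorem~\ref{thm:frequent}. For chores, Li, Lin, Miao and Wu \cite{LLMW26} keep the unallocated items acceptable to all types at once, much as we do with our pool.

\medskip
\noindent\textit{Unknown valuations.}
Chawla, Huang, Kulkarni, Mehta and Shahkar \cite{CHKMS26} dispense with known types and allow submodular valuations. Against an oblivious adversary, their randomized algorithm gives all agents $\frac1{24}$ of their MMS with probability at least $0.4$. They also show that a constant ratio in that model forces a constant probability of failure.

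\section{Notation and Preliminaries}\label{sec:prelims}

\subsection{Problem Setting: Online Fair Division}

\begin{definition}[\problem{} \cite{KMS25}]
The algorithm is given a number $n$ of agents, a finite set $M$ of items, and nonnegative additive valuations $v_i$ on $M$, one for each \emph{type} $i\in[k]=\{1,\dots,k\}$. Each agent in turn announces her type and must at once be given a bundle of unallocated items, which she keeps. In the \emph{stochastic model}, the types are independent and equal $i$ with probability $p_i$. We write $\pmin=\min_i p_i$.
\end{definition}

\subsection{Fairness Notion: Maximin Share (MMS)}\label{sec:mms}

\begin{definition}[Maximin Share]
Let $\MMS_i=\max\min_{t\in[n]}v_i(P_t)$, where the maximum is over all partitions $(P_1,\dots,P_n)$ of $M$. An algorithm is \emph{$\alpha$-MMS competitive} on an arrival sequence if, for all $i$, it gives each agent of type $i$ a bundle $S$ with $v_i(S)\ge\alpha\,\MMS_i$.
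\end{definition}

Throughout, $\alpha=\frac{1}{2(1+\eta)}$. Decreasing $\eta$ only strengthens the guarantee, so we take $1/\eta$ to be an integer that is at least $2$.

\paragraph{Normalization.}
The \emph{truncated proportional share} $\tau_i$ of type $i$ is the largest $\tau\ge0$ with $\sum_{g\in M}\min\{v_i(g),\tau\}\ge n\tau$. The left side is piecewise linear in $\tau$, so $\tau_i$ can be found by sorting the item values. If values are capped at $\MMS_i$, each part of an optimal partition is still worth at least $\MMS_i$. Hence $\tau_i\ge\MMS_i$. For $\tau_i>0$, define an additive valuation $u_i$ by
\[
u_i(g)=\begin{cases}1&\text{if } v_i(g)\ge\alpha\tau_i,\\ v_i(g)/\tau_i&\text{otherwise.}\end{cases}
\]
A type with $\tau_i=0$ is satisfied by any bundle, and we set $u_i=u_j$ for some $j$ with $\tau_j>0$. (If there is no such $j$, there is nothing to prove.) For every type $i$,
\[
u_i(M)\ge n\qquad\text{and}\qquad u_i(g)\in[0,\alpha)\cup\{1\}\ \text{ for all } g\in M.
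\]

\begin{definition}[Claims, High-valued Items, Worth]
Type $i$ \emph{claims} a bundle $S$ if $u_i(S)\ge\alpha$. An item $g$ is \emph{high-valued} for $i$ if $u_i(g)=1$, and \emph{low-valued} otherwise. We write $C$ for the set of \emph{universally high-valued} items, those that are high-valued for every type. The \emph{worth} of a set $S$ is $u(S)=\min_i u_i(S)$.
\end{definition}

If type $i$ claims $S$ and $\tau_i>0$, then either $S$ contains an item with $v_i(g)\ge\alpha\tau_i$, or $v_i(S)=\tau_i u_i(S)$. In both cases $v_i(S)\ge\alpha\tau_i\ge\alpha\,\MMS_i$. It therefore suffices to give each agent a bundle that her type claims.

\subsection{Two Standard Tools}

To count the bundles that a type can make from a set, we use the additive \emph{weight}
\[
w_i(g)=\begin{cases}1&\text{if $g$ is high-valued for $i$,}\\ (1+\eta)\,u_i(g)&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Bag-filling]\label{lem:bag}
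Every set $S\subseteq M$ contains $\lfloor w_i(S)\rfloor$ disjoint bundles claimed by type $i$.
\end{lemma}
\begin{proof}
Make each high-valued item a bundle by itself. Since $(1+\eta)\alpha=\frac12$, each other item weighs less than $\frac12$, and a bag of such items is claimed once it weighs at least $\frac12$. Put these items into a bag one at a time, closing it and starting a new one whenever its weight reaches $\frac12$. Every bundle formed weighs at most $1$, and the unfinished bag weighs less than $\frac12$. So the number of bundles exceeds $w_i(S)-1$.
\end{proof}

\begin{lemma}[Cutting]\label{lem:cut}
If $R\subseteq M$ and $0<s\le u(R)$, then there is a set $B\subseteq R$ with
\[
u(B)\ge s-k\qquad\text{and}\qquad u(R\setminus B)\ge u(R)-s.
\]
\end{lemma}
\begin{proof}
Let $\lambda=s/u(R)$. The polytope
\[
\Bigl\{x\in[0,1]^R:\ \sum_{g\in R}u_i(g)\,x_g=\lambda\,u_i(R)\ \text{ for all } i\in[k]\Bigr\}
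\]
contains $(\lambda,\dots,\lambda)$, so it has a vertex $x$. At most $k$ coordinates of $x$ are fractional. Otherwise some nonzero direction supported on those coordinates would preserve all $k$ equations, and $x$ could move both ways along it. Let $B=\{g:x_g=1\}$. Item values are at most $1$, so $\lambda u_i(R)-k\le u_i(B)\le\lambda u_i(R)$ for every $i$. Thus $u_i(B)\ge s-k$ and $u_i(R\setminus B)\ge(1-\lambda)u(R)=u(R)-s$.
\end{proof}

\section{Technical Overview}\label{sec:overview}

\subsection{Adversarial Arrivals with Frequent Types}

The core of the paper is a statement that involves no probability.

\begin{theorem}\label{thm:frequent}
Let $\eta\in\{\frac12,\frac13,\dots\}$. For every instance of \problem{}, Algorithm~\ref{alg:main} is $\frac1{2(1+\eta)}$-MMS competitive on every arrival sequence in which each type occurs at least $5k^3/\eta^2$ times. The algorithm is deterministic and, for rational values, runs in polynomial time.
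\end{theorem}

\noindent\textbf{Algorithm and Analysis Idea.}
We keep a common pool of items and, for each type, a stock of ready bundles. When an agent finds her stock empty, we refill it, and the pool loses at most one unit of worth per new bundle. If the pool has a high-valued item for her, that item will do. If not, we cut off a batch of $O(k/\eta)$ bundles, enough for the factor $1+\eta$ in her weights to pay for the rounding loss of Lemma~\ref{lem:cut}.

The only waste is at most one unfinished batch per type, so an initial surplus of $O(k^2/\eta)$ suffices. We obtain it as in Example~\ref{ex:surplus}. For each item outside $C$, the largest weight is at least $1+\eta/k$ times the average value. We cut off one block of such items and give each item to the type that weighs it most. This yields more bundles than the block costs. We do not control which types receive these bundles, and that is why we ask every type to appear often enough to use them all.

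\subsection{Stochastic Arrivals with Known or Unknown Distribution}

The algorithm does not take the distribution as input, so a single theorem covers both cases.

\begin{theorem}\label{thm:stochastic}
Let $\eta\in\{\frac12,\frac13,\dots\}$. In the stochastic model, if $n\pmin\ge20k^3/\eta^2$, then Algorithm~\ref{alg:main} is $\frac1{2(1+\eta)}$-MMS competitive with probability at least $1-e^{-n\pmin/4}$.
\end{theorem}

In the next statement, as in \cite{KMS25}, both $k$ and the distribution may vary with $n$.

\begin{corollary}[The guarantees of {\cite[Theorems 3.4 and 3.5]{KMS25}}]\label{cor:kms}
For every $\eta>0$ there is an online algorithm, with no access to the distribution, that for all sufficiently large $n$ is $\frac1{2(1+\eta)}$-MMS competitive in the stochastic model with probability
\begin{enumerate}
\item[(a)] $1-o\bigl(e^{-n^{1.5\epsilon}}\bigr)$, if $\pmin=\omega\bigl(kn^{\epsilon}/\sqrt n\bigr)$ for a constant $0<\epsilon<\frac12$;
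\item[(b)] $1-o\bigl(e^{-n^{c/2}}\bigr)$, if $\pmin=\omega\bigl(k/n^{\frac29(1-c)}\bigr)$ for a constant $0<c<0.1$.
\end{enumerate}
\end{corollary}

\section{Adversarial Arrival of Agents with Frequent Types}\label{sec:frequent}

This section proves Theorem~\ref{thm:frequent}. The batch size and the reserve size are the integers
\[
b=\frac{2k}{\eta}\qquad\text{and}\qquad L=\frac{5k^3}{\eta^2}.
\]

\subsection{An (Almost) \texorpdfstring{$\frac12$}{1/2}-MMS-competitive Algorithm}

Algorithm~\ref{alg:main} is built on two lemmas, proved in Sections~\ref{sec:reserve} and~\ref{sec:refill}. The first creates a surplus of $kb$, and the second preserves it.

\begin{lemma}[Reserve]\label{lem:reserve}
If $|C|<n-L$, then some set $B\subseteq M$ contains $L$ disjoint bundles, each claimed by some type, and satisfies $u(M\setminus B)\ge n-L+kb$.
\end{lemma}

\begin{lemma}[Refill]\label{lem:refill}
Let $R\subseteq M$ have $u(R)\ge b$, and let $j$ be a type. For some $q\in\{1,b\}$, there is a set $B\subseteq R$ that contains $q$ disjoint bundles claimed by $j$ and satisfies $u(R\setminus B)\ge u(R)-q$.
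\end{lemma}

\begin{algorithm}[ht]
\caption{Reserve and Refill}\label{alg:main}
\DontPrintSemicolon
\KwIn{$n$, $M$, $\eta$, and the normalized valuations $u_1,\dots,u_k$.}
\eIf{$|C|\ge n-L$}{
  Form $d=\max\{n-|C|,0\}$ disjoint bundles in $M\setminus C$ that type $1$ claims.\;
  Give them to the first $d$ agents of type $1$, and give every other agent one item of $C$.\;
}{
  Take $B$ from Lemma~\ref{lem:reserve} and set the pool to $R\gets M\setminus B$.\;
  Put each of the $L$ bundles in the stock $G_i$ of one type $i$ that claims it.\;
  \ForEach{arriving agent, say of type $j$,}{
    \If{$G_j$ is empty}{
      Take $B$ from Lemma~\ref{lem:refill}, put its $q$ bundles in $G_j$, and set $R\gets R\setminus B$.\;
    }
    Remove a bundle from $G_j$ and give it to the agent.\;
  }
}
\end{algorithm}

Items of $B$ that lie in none of the chosen bundles are discarded. If an agent cannot be served as described, she gets the empty bundle. We now show that this never happens when all types are frequent.

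\begin{proof}[Proof of Theorem~\ref{thm:frequent}]
Let $n_i\ge L$ be the number of agents of type $i$ in the whole sequence. The bundles that the algorithm forms are disjoint, and each goes only to an agent who claims it. So we need only check that every step can be carried out.

Suppose first that $|C|\ge n-L$. Since $w_1(M\setminus C)\ge u_1(M\setminus C)\ge d$, Lemma~\ref{lem:bag} provides the $d$ bundles. All of them are used, because $d\le L\le n_1$. This leaves $n-d\le|C|$ agents, and each gets an item of $C$.

Now suppose that $|C|<n-L$. Let $N_i$ count the bundles put in $G_i$ so far, including those already handed out. We maintain the invariant
\begin{equation}\label{eq:inv}
u(R)+\sum_{i=1}^k N_i\ \ge\ n+kb
\qquad\text{and}\qquad
N_i\le n_i+b\ \text{ for all } i.
\end{equation}
It holds initially, by Lemma~\ref{lem:reserve} and because $N_i\le L\le n_i$. Only refills change $R$ or the $N_i$. When an agent of type $j$ finds $G_j$ empty, its $N_j$ bundles have all gone to earlier agents of that type, so $N_j\le n_j$. Hence $\sum_iN_i\le n+(k-1)b$, and \eqref{eq:inv} gives $u(R)\ge b$. Lemma~\ref{lem:refill} therefore applies. The refill raises $N_j$ by $q\le b$ and lowers $u(R)$ by at most $q$, which preserves \eqref{eq:inv}.

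As for the running time, the algorithm computes the shares $\tau_i$, finds a vertex of at most $n+1$ explicitly given polytopes, and fills bags. All of this takes deterministic polynomial time, and no MMS value is ever computed.
\end{proof}

\subsection{Creating the Surplus}\label{sec:reserve}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
Every type values $C$ at exactly $|C|$, so $u(M\setminus C)\ge n-|C|>L$. Apply Lemma~\ref{lem:cut} to $M\setminus C$ with $s=L-kb>0$. We obtain $B\subseteq M\setminus C$ with
\[
u(B)\ge L-kb-k
\qquad\text{and}\qquad
u(M\setminus B)\ge|C|+(n-|C|-s)=n-L+kb.
\]
It remains to find $L$ bundles in $B$. Every item $g\in B$ satisfies
\begin{equation}\label{eq:gain}
\max_i w_i(g)\ \ge\ \Bigl(1+\frac{\eta}{k}\Bigr)\cdot\frac1k\sum_{i=1}^k u_i(g).
\end{equation}
Indeed, if $g$ is low-valued for all types, then $w_i(g)=(1+\eta)u_i(g)$ for all $i$, and a maximum is at least an average. Otherwise the left side is $1$. In that case, since $g\notin C$, some type values $g$ below $\frac12$. The average value of $g$ is then at most $1-\frac1{2k}\le1-\frac\eta k$, so the right side is at most $1$.

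Partition $B$ into $B_1,\dots,B_k$ by giving each item to a type that weighs it most. Summing \eqref{eq:gain} over $B$ gives $\sum_i w_i(B_i)\ge(1+\frac\eta k)\,u(B)$. Now apply Lemma~\ref{lem:bag} to each $B_i$ and its type $i$. The total number of bundles is at least
\[
\Bigl(1+\frac\eta k\Bigr)(L-kb-k)-k
\ \ge\ L+\frac{\eta L}{k}-\frac32(kb+k)-k
\ =\ L+\frac{2k^2}{\eta}-\frac{5k}{2}
\ \ge\ L,
\]
where both inequalities use $\eta\le\frac12$. Keep any $L$ of them.
\end{proof}

\subsection{Refilling a Stock}\label{sec:refill}

\begin{proof}[Proof of Lemma~\ref{lem:refill}]
If some $g\in R$ is high-valued for $j$, take $B=\{g\}$ and $q=1$; no type values $g$ above $1$. Otherwise take $q=b$, and let $B$ be given by Lemma~\ref{lem:cut} with $s=b$. Then $u(R\setminus B)\ge u(R)-b$. All items of $B$ are low-valued for $j$, so
\[
w_j(B)=(1+\eta)\,u_j(B)\ge(1+\eta)(b-k)=b+(1-\eta)k\ge b,
\]
and Lemma~\ref{lem:bag} provides $b$ bundles.
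\end{proof}

\section{Stochastic Arrival of Agents with Known or Unknown Distribution}\label{sec:stochastic}

It remains to check that all types are frequent in a random sequence.

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}]
The number $n_i$ of agents of type $i$ is binomial with parameters $n$ and $p_i$. By Markov's inequality,
\[
\Pr[n_i<L]\ \le\ 2^L\,\mathbb{E}\bigl[2^{-n_i}\bigr]\ =\ 2^L\Bigl(1-\frac{p_i}{2}\Bigr)^n\ \le\ 2^Le^{-n\pmin/2}.
\]
We have $k\le L/5\le(e/2)^L$, and the hypothesis says that $L\le n\pmin/4$. By Theorem~\ref{thm:frequent} and a union bound, the failure probability is at most $k2^Le^{-n\pmin/2}\le e^{L-n\pmin/2}\le e^{-n\pmin/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kms}]
Decrease $\eta$ to a constant in $\{\frac12,\frac13,\dots\}$ and run Algorithm~\ref{alg:main}. For (a), the bound $\pmin\le1/k$ gives
\[
n\pmin\ \ge\ nk\,\pmin^2\ =\ \omega\bigl(k^3n^{2\epsilon}\bigr),
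\]
so Theorem~\ref{thm:stochastic} applies for all large $n$. Also $n\pmin=\omega(n^{1/2+\epsilon})$, so the failure probability is $o(e^{-n^{1/2+\epsilon}})$. This suffices because $\frac12+\epsilon>1.5\epsilon$. The hypothesis of (b) is that of (a) with $\epsilon=\frac{5+4c}{18}\in(0,\frac12)$. Since $1.5\epsilon>c/2$, part (b) follows from (a).
\end{proof}

\section{Discussion}

The almost-$\frac12$ guarantee needs only one feature of random arrivals: each type shows up often enough. We have not tried to optimize the threshold $5k^3/\eta^2$, and it would be interesting to determine its correct dependence on $k$.

Our guarantees hold for the truncated proportional share, which is at least the MMS. For that benchmark no constant above $\frac12$ is possible, even offline \cite{BEF21}: with $2n-1$ items of unit value, the share is $2-\frac1n$ and some agent gets at most one item. A larger constant fraction of the MMS for frequent types would thus have to use more about the maximin share than this upper bound on it.

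\end{document}
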